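# A Sharp Penalty Threshold for the Parallel Dual Fast Gradient Method in MPC

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parallel dual fast gradient method of Ferranti and Keviczky splits a linear model predictive control problem along the horizon and replaces the inner minimization of Nesterov's scheme by one ADMM sweep with penalty $\rho$. We ask for which $\rho$ the $O(1/k^2)$ certificate of the exact scheme survives. We assume equal step sizes on the two sides of each consensus variable and a terminal weight at least as large as the state weight. For positive definite weights, the answer is a threshold $\rho^*=1/(2w)$, where $w$ is the numerical radius of a scaled plant matrix. Below $\rho^*$, the certificate holds for every horizon and all feasible polyhedral stage constraints, with an explicit step size independent of the horizon. Above $\rho^*$, for every long enough horizon and every small enough step size, the method diverges exponentially on a tracking problem with equality constraints, and its last iterate loses the rate $o(1/k)$ on one with only inequality constraints. If the state weight is singular and the state matrix is invertible, these failures occur for every penalty. Under detectability, a fixed number of sweeps, independent of the horizon and of the accuracy, restores the certificate.

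## I. Introduction

A Model Predictive Control (MPC) law can be certified for real-time use only if the error of its solver is bounded in advance. The Dual Fast Gradient (DFG) method is attractive here because it violates the constraints by $O(1/k^2)$ after $k$ iterations, and constraint tightening can absorb a known violation. This bound presupposes that the Lagrangian is minimized accurately at each iteration.

Ferranti and Keviczky [1] parallelize the DFG method by time splitting [2]. Before each multiplier update, their workers perform a single sweep of the Alternating Direction Method of Multipliers (ADMM). Theorem 1 of [1] carries the usual certificate over to this algorithm, with no condition on the ADMM penalty $\rho$. One sweep does not minimize the Lagrangian, however, and accelerated methods accumulate errors. We therefore ask for which penalties one sweep is enough.

**Contribution.** The sweeps make the primal iterate trail the exact inner minimizer by a mean delay of up to $\tau$ iterations. We call $\tau$ the *lag*. Under the conventions of Section II, we prove the following.

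- If $\tau<1$ and the step size obeys an explicit bound, the $O(1/k^2)$ certificate holds with an absolute constant, and the last iterate converges as $o(1/k)$ (Theorem 1).
- For one sweep and positive definite weights, the lag stays below one for all horizons if $\rho<\rho^*$ and exceeds one on long horizons if $\rho>\rho^*$. The threshold $\rho^*$ depends only on $(A,B,Q,R)$ (Theorem 2).
- If $\tau>1$, both conclusions of Theorem 1 can fail, for the given plant and every sufficiently small step size. The instances use linear cost terms and stage-dependent constraints. The certificate fails with equality constraints when $\tau>1$, and with the relaxed consensus constraints of [1] when $\tau>2$ (Theorem 3).

**Related work.** The closest analysis is that of Necoara and Nedelcu [5], who study the same multiplier recursion [3] through the inexact oracles of [4]. For outer accuracy $\eta$ they require inner accuracy $O(\eta^{3/2})$, so their bound calls for order $\log(1/\eta)$ sweeps per update. For our quadratic problems we remove this factor and find the critical number of sweeps.

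Accelerated versions of ADMM usually extrapolate a primal variable together with the multiplier [6]–[8], or increase the penalty during the iterations [9]. The recent schemes [10], [11] also put momentum on the primal variable. These works give sufficient conditions and do not cover a fixed penalty with momentum on the multipliers alone. Without momentum, a fixed number of warm-started inner steps is understood for inexact Uzawa methods [12] and nested primal-dual methods [13]. Acceleration with constant inner accuracy is obtained in [14] through randomization. We know of no earlier convergence threshold for the algorithm of [1].

We borrow two ideas. The first is that the gradient step in Nesterov's method acts as a damping term [15]. The second is the classical link between the numerical radius and positive block Toeplitz matrices [16].

**Outline.** Section II states the problem and the algorithm. Section III gives the certificate, and Section IV turns it into a rule for the penalty. Section V shows that the rule is sharp. Section VI treats examples, and Section VII concludes. The proofs are in the appendices.

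**Notation.** We write $\|u\|_M^2=u^TMu$. The numerical radius of a square matrix is $w(\mathcal A)=\max\{|\xi^*\mathcal A\xi|:\xi\text{ complex},\ \|\xi\|=1\}$. For a vector indexed by constraints, $[\cdot]_+$ takes the positive part on inequality rows and leaves equality rows unchanged. For $k\ge-1$,
$$a_k:=\frac{k+1}{2},\qquad b_k:=a_ka_{k+1}=\sum_{i=0}^k a_i .$$

## II. Problem Formulation

Consider the plant $x_{t+1}=Ax_t+Bu_t$ with $x_0=x_{\rm init}$ and horizon $N$. The stage variables are $y_0=u_0$, $y_t=(x_t,u_t)$ for $0<t<N$, and $y_N=x_N$. We stack them in $y$. The cost is $\frac12y^THy+f^Ty$, where $H$ is block diagonal with blocks
$$H_0=R,\qquad H_t=\operatorname{diag}(Q,R),\qquad H_N=P_N .$$
The term $f$ allows for tracking; in [1], $f=0$. Each stage has finitely many affine inequality or equality constraints on $y_t$, with coefficient matrix $G_t$.

**Assumption 1.** $R\succ0$, $P_N\succeq Q\succeq0$, and $[A\ B]\ne0$.

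The Riccati terminal weight satisfies $P_N\succeq Q$.

### A. Parallelization

Time splitting introduces consensus variables $z_t$, $t=1,\dots,N$, and adds to the cost the penalty
$$\frac\rho2\sum_{t=1}^N\big(\|x_t-z_t\|^2+\|Ax_{t-1}+Bu_{t-1}-z_t\|^2\big).\tag{1}$$
The two differences in (1) are also constrained. They must either vanish (*exact consensus*) or, as in [1], lie in a small box (*relaxed consensus*). All constraints are dualized. A *sweep* minimizes the Lagrangian over the $y_t$ in parallel and then over the $z_t$.

We give the two constraints attached to $z_t$ the same step size and start their multipliers at zero. By induction their net multipliers remain opposite, so the $z$-update returns the midpoint
$$z_t(y):=\tfrac12(x_t+Ax_{t-1}+Bu_{t-1}).$$
Both constraints then act on the residual
$$r_t(y):=x_t-Ax_{t-1}-Bu_{t-1}.$$
Exact consensus consists of the equality rows $r(y)=0$. Relaxed consensus consists of the inequality rows $\pm r_t(y)\le\epsilon_t\mathbf 1$. The problem solved by the workers is therefore
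$$V^*=\min_y\ V(y):=\tfrac12y^THy+f^Ty+\tfrac\rho4\|r(y)\|^2\quad\text{s.t. }[g(y)]_+=0,\tag{2}$$
where the affine map $g$, with linear part $G$, collects the stage and consensus rows. Tightening changes only the constant part of $g$.

Let $E_-$ and $E_+$ be the linear parts of $r(y)$ and $2z(y)$, and set
$$M:=H+\tfrac\rho2E_-^TE_-,\qquad K:=\tfrac\rho2E_+^TE_+ .$$
The Hessian $M$ of $V$ is positive definite, since $u=0$ and $E_-y=0$ force $y=0$. Let $y(\mu)$ be the minimizer of $V(y)+\mu^Tg(y)$. The penalty (1) equals $\frac\rho4\|r(y)\|^2+\rho\|z(y)-z\|^2$. Hence a sweep started at $y^-$ returns
$$y^+=\operatorname*{argmin}_y\ V(y)+\mu^Tg(y)+\tfrac12\|y-y^-\|_K^2 .\tag{3}$$

**Algorithm 1.** Choose $y^{-1}$, a positive diagonal matrix $L$, and an integer $j\ge1$. Set $\mu_0=S_{-1}=\nu_{-1}=0$. For $k=0,1,\dots$:

1. Compute $y^k$ from $y^{k-1}$ by $j$ sweeps (3) with multiplier $\mu_k$.
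2. Set $\hat\mu_k=[\mu_k+L^{-1}g(y^k)]_+$.
3. Set $S_k=S_{k-1}+a_kL^{-1}g(y^k)$ and $\nu_k=[S_k]_+$.
4. Set $\mu_{k+1}=\frac{k+1}{k+3}\hat\mu_k+\frac2{k+3}\nu_k$.

The output is $\bar y^k=b_k^{-1}\sum_{i=0}^ka_iy^i$.

*Remark 1.* For $j=1$ this is the method of [1], up to two conventions. We use equal step sizes on the two sides of each $z_t$, whereas the constants listed in [1] may differ between them. We also index the sum in step 3 as in [3], [5], so that it includes the gradient just computed.

### B. Overview of the approach

The analysis rests on the following description of step 1. Let $\theta>0$ be the largest eigenvalue of $M^{-1}K$.

**Lemma 1.** *The iterates of Algorithm 1 satisfy*
$$y^k+T(y^k-y^{k-1})=y(\mu_k),\tag{4}$$
*where $T$ is self-adjoint and positive semidefinite for the inner product given by $M$. Its largest eigenvalue, the lag, is*
$$\tau=\frac1{(1+1/\theta)^j-1}\le\frac\theta j .\tag{5}$$
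*For $j=1$, we have $T=M^{-1}K$ and $\tau=\theta$.*

*Proof.* See Appendix I.

The critical value $\tau=1$ has a heuristic explanation. For large $k$ the momentum coefficient is close to one, and each dual mode is an almost undamped oscillator. Step 2 advances its restoring force by one iteration, while (4) delays that force by up to $\tau$ iterations. The net damping is proportional to $1-\tau$. The main task is to show that this balance persists through arbitrary changes of the active set.

## III. Certificate for a Lag Below One

Suppose that (2) is feasible. Let $y^*$ be its solution and $\mu^*$ the optimal multiplier of least $L$-norm. Define
$$\mathcal R^2:=\|\mu^*\|_L^2+\|y^{-1}-y^*\|_M^2 .$$

**Theorem 1.** *Let Assumption 1 hold and let (2) be feasible. Suppose that $\tau<1$ and*
$$G^TL^{-1}G\preceq\tfrac14(1-\tau)^2M .\tag{6}$$
*Then, for all $k\ge0$,*
$$\big\|[g(\bar y^k)]_+\big\|_{L^{-1}}\le\frac{10\,\mathcal R}{(k+1)(k+2)},\qquad |V(\bar y^k)-V^*|\le\frac{10\,\mathcal R^2}{(k+1)(k+2)} .\tag{7}$$
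*Moreover, $\|y^k-y^*\|_M\le6\mathcal R/(k+1)$, and*
$$k\,\|y^k-y^*\|\to0 .\tag{8}$$

*Proof.* See Appendix II.

*Remark 2.* The first bound in (7) has the form that a tightening scheme needs. The constraint violation is at most $\eta$ as soon as $(k+1)^2\ge10\,\mathcal R\|L\|^{1/2}/\eta$. No constraint qualification is used. As with exact inner solutions, $\mathcal R$ depends on the instance and may depend on $N$.

## IV. Penalty Selection

For one sweep, $\tau<1$ means $K\prec M$. We now express this inequality in terms of the plant. When $Q\succ0$, define
$$\mathcal A:=\begin{bmatrix}Q^{-1/2}AQ^{-1/2}&Q^{-1/2}BR^{-1/2}\\0&0\end{bmatrix},\qquad \rho^*:=\frac1{2\,w(\mathcal A)} .\tag{9}$$

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $Q\succ0$ and $\rho<\rho^*$, then for every $N$,*
$$\theta\le\bar\theta:=\frac{c}{c+1-\rho/\rho^*}<1,\qquad c:=\rho\Big(\|Q^{-1}\|+\big\|[AQ^{-1/2}\ \ BR^{-1/2}]\big\|^2\Big).$$

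*(ii) If $Q\succ0$ and $\rho>\rho^*$, then $\theta>1$ for every $N>2+\rho^*/(\rho-\rho^*)$.*

*(iii) If $Qx=0$ and $Ax\neq0$ for some $x$, then $\theta>1$ for every $\rho>0$ and every $N\ge3$.*

*(iv) If $(Q^{1/2},A)$ is detectable, then for each $\rho>0$ both $\theta$ and $\|M^{-1}\|$ are bounded uniformly in $N$.*

*Proof.* See Appendix III.

*Remark 3.* In case (i), condition (6) holds for $j=1$ with $L^{-1}=sI$ and
$$0<s\le\frac{(1-\bar\theta)^2\operatorname{eig}_{\min}(\operatorname{diag}(Q,R))}{4\big(\max_t\|G_t\|^2+2(1+\|[A\ B]\|)^2\big)} .\tag{10}$$
This bound involves only stage data.

*Remark 4.* By (5), $\tau<1$ if and only if
$$j>\frac{\log2}{\log(1+1/\theta)} .$$
In case (iv), any $j>\sup_N\theta$ works for all horizons. If the $\|G_t\|$ are uniformly bounded, one step size also satisfies (6) for all horizons.

## V. Loss of the Guarantees for a Lag Above One

The next result shows that the condition on the lag cannot be traded for a smaller step size. It holds even when the algorithm starts from the exact solution of its first inner problem.

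**Theorem 3.** *Let Assumption 1 hold, and fix the plant, the weights, $N$, $\rho$, and $j$ so that $\tau>1$. There is $s_0>0$ such that the following holds for $L^{-1}=sI$ with any $0<s<s_0$. In each case $x_{\rm init}=0$, the term $f$ is suitably chosen, and $y^{-1}=y(0)$.*

*(a) There is a feasible instance, with exact consensus and at most one equality row per stage, for which*
$$\limsup_{k\to\infty}\|g(\bar y^k)\|^{1/k}>1 .$$

*(b) For every $\epsilon>0$ there is a strictly feasible instance, with consensus relaxed by $\epsilon$ and at most one inequality row per stage, for which*
$$\limsup_{k\to\infty}k\,\|y^k-y^*\|>0 .$$

*(c) Suppose that $\tau>2$. For every $\Gamma>0$ there is a strictly feasible instance, with relaxed consensus and at most two inequality rows per stage, for which $\|[g(\bar y^k)]_+\|_{L^{-1}}>\Gamma\mathcal R$ at some iteration $k$.*

*Proof.* See Appendix IV.

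Theorems 1–3 together answer the question of the introduction.

**Corollary 1.** *Let Assumption 1 hold, with $Q\succ0$ and $j=1$.*

- *If $\rho<\rho^*$, then (7) and (8) hold with the step size (10), for every horizon and every feasible instance.*
- *If $\rho>\rho^*$ and $N>2+\rho^*/(\rho-\rho^*)$, then for every sufficiently small step size, (7) fails on an instance with exact consensus and (8) fails on an instance with only inequality rows.*

*Remark 5.* If $B\neq0$ and $j=1$, then $\tau>2$ for all large $\rho$. To see this, take $u_{N-1}=u$ and $x_N=Bu\ne0$, with all other entries of $y$ equal to zero. Then $y^TKy=2\rho\|Bu\|^2$, while $y^TMy$ does not depend on $\rho$. By (c), the relaxed algorithm has no certificate of the form (7), with any constant, unless the penalty is restricted.

## VI. Evaluation

We evaluate the threshold in closed form on three examples, all with one sweep.

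**Scalar plant.** A matrix of rank one has $w(\mathcal A)=(|\operatorname{tr}\mathcal A|+\|\mathcal A\|)/2$. Hence
$$\rho^*=\frac{Q}{|A|+\sqrt{A^2+B^2Q/R}} .$$
For an unstable plant, the threshold is below $Q/2$.

**Sampled plant with an output cost.** The state matrix of a sampled, delay-free continuous-time plant is invertible. If $Q$ is singular and $N\ge3$, Theorem 2(iii) shows that no penalty is safe. An example is the double integrator with a weight on position only. This pair is detectable, so Remark 4 supplies a fixed number of sweeps that is safe.

**Delay line without constraints.** Divergence can also occur in a plain regulation problem. Take
$$A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad B=x_{\rm init}=\begin{bmatrix}0\\0\\1\end{bmatrix},\qquad Q=\operatorname{diag}(1,2,\omega),\qquad R=\omega,$$
with the Riccati weight $P_N=\operatorname{diag}(1,3,3+\omega)$. Let $N\ge2$ and $f=0$, and impose only exact consensus, with $L^{-1}=sI$.

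The pair $([x_1]_2,[x_2]_1)$ decouples from the other variables. On this pair,
$$H=\begin{bmatrix}2&0\\0&1\end{bmatrix},\qquad E_\pm^TE_\pm=\begin{bmatrix}2&\pm1\\\pm1&1\end{bmatrix},\qquad y^*=\begin{bmatrix}1\\1\end{bmatrix}.$$
The vector $v=(1,\sqrt2)$ satisfies $E_\pm^TE_\pm v=(1\pm2^{-1/2})Hv$. It is thus a common eigenvector of the $M$-self-adjoint matrices $M^{-1}G^TG$ and $T$. Its eigenvalue for $T$ is
$$\frac{\rho(1+2^{-1/2})}{2+\rho(1-2^{-1/2})},$$
which exceeds one exactly when $\rho>\sqrt2$.

The iteration is linear, so its $v$-component evolves independently. This component is excited, because $v^TM(y(0)-y^*)=-v^THy^*\ne0$. After normalization it obeys recursion (18) of Appendix IV with $\iota_k=\beta_k=1$. By Lemma 4, the method diverges for $\rho>\sqrt2$, from any fixed starting point, whenever $s$ is small enough.

As $\omega\to\infty$, the matrix $\mathcal A$ tends to one whose only nonzero entry is $2^{-1/2}$, off the diagonal. Hence $\rho^*\to\sqrt2$. The factor $1/2$ in (9) therefore cannot be increased even for unconstrained regulation.

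## VII. Conclusions

The parallel dual fast gradient method keeps its guarantees, with a suitable step size, when the sweeps lag by less than one iteration. It can lose them when the sweeps lag by more. For one sweep and positive definite weights, the transition occurs at the penalty (9), which can be computed offline from the plant and the weights.

Three cases remain open: the boundary $\tau=1$, unequal step sizes on the two sides of a consensus variable, and the averaged bound (7) for instances with only inequality rows when $1<\tau\le2$. In that range we have shown only that (8) fails on such instances.

## Appendix I. Proof of Lemma 1

The optimality condition of (3) is $M(y^+-y(\mu))+K(y^+-y^-)=0$. With $W:=(M+K)^{-1}K$, this gives
$$y^k-y(\mu_k)=W^j\big(y^{k-1}-y(\mu_k)\big).$$
This is (4) with $T=(I-W^j)^{-1}W^j$.

The matrix $M^{-1}K$ has an $M$-orthonormal basis of eigenvectors. On an eigenvector with eigenvalue $\lambda\in[0,\theta]$, the matrix $W$ acts as $\lambda/(1+\lambda)$. This gives the stated properties of $T$ and the formula for $\tau$. The inequality in (5) is Bernoulli's. ∎

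## Appendix II. Proof of Theorem 1

Replace $y$, $\mu$, $g$ by $M^{1/2}y$, $L^{1/2}\mu$, $L^{-1/2}g$. We may then assume that $M=I$, $L=I$, $0\preceq T=T^T\preceq\tau I$, and $\|G\|\le(1-\tau)/2$. Define
$$e_k=y^k-y^*,\qquad\Delta_k=e_k-e_{k-1},\qquad p_k=e_k+T\Delta_k,$$
$$g_k=g(y^k),\qquad\sigma_k=a_kg_k,\qquad\delta_k=\hat\mu_k-\mu_k,\qquad d_k=\langle\delta_k,g_k\rangle,\qquad\tilde\nu_k=\nu_k-\mu^* .$$
Terms multiplied by $a_{-1}=0$ or $b_{-1}=0$ are read as zero. The vector $g^*:=g(y^*)$ is nonpositive, vanishes on equality rows, and is orthogonal to $\mu^*$.

By (4), $p_k=-G^T(\mu_k-\mu^*)$. Step 4 and the initialization give, for $k\ge0$,
$$a_{k+1}\mu_k-a_{k-1}\mu_{k-1}=\nu_{k-1}+a_{k-1}\delta_{k-1}.\tag{11}$$
Since $a_{k+1}-a_{k-1}=1$, it follows that
$$a_{k+1}p_k-a_{k-1}p_{k-1}+G^T(\tilde\nu_{k-1}+a_{k-1}\delta_{k-1})=0 .\tag{12}$$
Put $\alpha=\tau/2<1/2$ and $\kappa=1+\alpha$. We will multiply (12) by
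$$\psi_k:=\kappa a_ke_k-\alpha a_{k-1}e_{k-1}$$
and sum over $k=0,\dots,\ell$. The first lemma controls the two projections.

**Lemma 2.** *On inequality rows, $a_{k+1}\mu_k\ge2\nu_{k-1}$. Moreover, $d_k\ge\|\delta_k\|^2$, and*
$$\tfrac12\|\nu_k\|^2-\tfrac12\|\nu_{k-1}\|^2-\langle\nu_{k-1},\sigma_k\rangle\le\tfrac12b_kd_k,\qquad\langle\nu_k-\nu_{k-1},\sigma_k\rangle\le b_kd_k .\tag{13}$$

*Proof.* We argue row by row. The first claim is trivial for $k=0$. Suppose that it holds for $k$. Since $2a_k\ge a_{k+1}$, we have $a_k\mu_k\ge\nu_{k-1}\ge S_{k-1}$. Hence $a_k\hat\mu_k=[a_k\mu_k+\sigma_k]_+\ge\nu_k$, and so $a_{k+2}\mu_{k+1}=a_k\hat\mu_k+\nu_k\ge2\nu_k$.

Consider next a row with $\delta_k=g_k$. There $d_k=\delta_k^2$ and $\sigma_k^2\le b_kd_k$. The function $\frac12[\cdot]_+^2$ has the $1$-Lipschitz derivative $[\cdot]_+$, and $S_k-S_{k-1}=\sigma_k$. The left sides in (13) are thus at most $\frac12\sigma_k^2$ and $\sigma_k^2$, respectively.

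On any other row, $g_k<-\mu_k=\delta_k\le0$. Then $d_k\ge\delta_k^2$ and $0\le\nu_k\le\nu_{k-1}$. Both left sides in (13) are at most $\nu_{k-1}|\sigma_k|$, while $b_kd_k=a_{k+1}\mu_k|\sigma_k|\ge2\nu_{k-1}|\sigma_k|$. ∎

The second lemma controls the lag.

**Lemma 3.** *For every $\ell\ge0$,*
$$\begin{aligned}\sum_{k=0}^\ell\langle a_{k+1}p_k-a_{k-1}p_{k-1},\psi_k\rangle\ge{}&\frac{1-\alpha}{2\kappa}a_\ell^2\|e_\ell\|^2+\frac14\sum_{k=0}^\ell a_k\|e_k\|^2\\&+\frac{1-\tau}2\sum_{k=0}^{\ell-1}b_k\|\Delta_{k+1}\|^2-\frac{\|e_{-1}\|^2}4-\frac{\|p_0\|^2}{32}.\end{aligned}$$

*Proof.* After diagonalizing $T$, it suffices to treat scalars, with $T=\lambda\in[0,\tau]$. Put $D_k=a_k\Delta_k$ and
$$X_k=\Big(\frac{b_k}2+\frac{3\alpha a_k}4\Big)e_k^2,\qquad Y_k=\Big(a_k+\frac\alpha2\Big)D_ke_k+\frac\kappa2D_k^2+\frac\alpha8e_k^2 .$$
Expanding with $a_{k\pm1}=a_k\pm\frac12$ gives the identities
$$\begin{aligned}(a_{k+1}e_k-a_{k-1}e_{k-1})\psi_k={}&X_k-X_{k-1}+\Big(\frac{a_k}2+\frac\alpha8\Big)e_k^2+\Big(\big(\tfrac12+\alpha\big)b_{k-1}+\frac{\alpha a_{k-1}}4\Big)\Delta_k^2,\\(a_{k+1}\Delta_k-a_{k-1}\Delta_{k-1})\psi_k={}&Y_k-Y_{k-1}-\Big(b_{k-1}+\frac\alpha8\Big)\Delta_k^2\\&+\frac\kappa2(D_k-D_{k-1})^2+\frac12(D_k-D_{k-1})e_{k-1}.\end{aligned}$$
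The $k$-th summand of the lemma is the first expression plus $\lambda$ times the second. We bound four groups of terms.

- The last two terms of the second identity add up to at least $-e_{k-1}^2/8$. For $k\ge0$, the coefficient of $e_k^2$ that remains is at least $a_k/2-1/8\ge a_k/4$.
- For $k\ge1$ we have $a_{k-1}\ge\frac12$. The coefficient of $\Delta_k^2$ is therefore at least $(\frac12+\alpha-\tau)b_{k-1}=\frac{1-\tau}2b_{k-1}$.
- The initial terms are at least $-\frac18e_{-1}^2-\frac{\lambda\alpha}8(e_{-1}^2+\Delta_0^2)$. Since $(1+\lambda)\Delta_0=p_0-e_{-1}$, we have $\lambda\Delta_0^2\le\frac12(p_0^2+e_{-1}^2)$. These terms are thus at least $-\frac14e_{-1}^2-\frac1{32}p_0^2$.
- Minimizing over $D_\ell$ gives $Y_\ell\ge-(a_\ell+\frac\alpha2)^2e_\ell^2/(2\kappa)$. Also, $X_\ell\ge\frac12(a_\ell+\frac\alpha2)^2e_\ell^2$. Hence $X_\ell+\lambda Y_\ell\ge\frac12(1-\tau/\kappa)a_\ell^2e_\ell^2$, and $1-\tau/\kappa=(1-\alpha)/\kappa$. ∎

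We now treat the last term of (12). Note that
$$G\psi_k=\kappa\sigma_k-\alpha\sigma_{k-1}-\big(a_k+\tfrac\alpha2\big)g^* .$$
Define
$$\Phi_k:=\tfrac12\|\nu_k\|^2-\langle\mu^*,S_k\rangle+\tfrac12\|\mu^*\|^2\ge\tfrac12\|\tilde\nu_k\|^2,\qquad Z_k:=-b_k\langle\mu_k,g^*\rangle\ge0 .$$
The sum $\sum_{k=0}^\ell\langle\tilde\nu_{k-1}+a_{k-1}\delta_{k-1},G\psi_k\rangle$ has three parts. For the first, regrouping and (13) give
$$\begin{aligned}\sum_{k=0}^\ell\langle\tilde\nu_{k-1},\kappa\sigma_k-\alpha\sigma_{k-1}\rangle&=\kappa\langle\tilde\nu_{\ell-1},\sigma_\ell\rangle+\sum_{k=0}^{\ell-1}\langle\tilde\nu_{k-1}-\alpha(\nu_k-\nu_{k-1}),\sigma_k\rangle\\&\ge\kappa\langle\tilde\nu_{\ell-1},\sigma_\ell\rangle+\Phi_{\ell-1}-\tfrac12\|\mu^*\|^2-\frac{1+\tau}2\sum_{k=0}^{\ell-1}b_kd_k .\end{aligned}\tag{14}$$
For the second, $g_{k+1}=g_k+G\Delta_{k+1}$ gives
$$\sum_{k=0}^{\ell-1}a_k\langle\delta_k,\kappa\sigma_{k+1}-\alpha\sigma_k\rangle\ge\sum_{k=0}^{\ell-1}b_k\big(d_k-\kappa\|G\|\,\|\delta_k\|\,\|\Delta_{k+1}\|\big).\tag{15}$$
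For the third, (11) gives
$$-\sum_{k=0}^\ell\big(a_k+\tfrac\alpha2\big)\langle\tilde\nu_{k-1}+a_{k-1}\delta_{k-1},g^*\rangle=\sum_{k=0}^\ell\Big(1+\frac\alpha{2a_k}\Big)(Z_k-Z_{k-1})\ge Z_\ell ,\tag{16}$$
because $Z_{-1}=0$ and the weights decrease and are at least one.

By Lemma 2, $Z_\ell\ge-2a_\ell\langle\nu_{\ell-1},g^*\rangle\ge0$. Since $\kappa\le2$, this yields
$$\kappa\langle\tilde\nu_{\ell-1},\sigma_\ell\rangle+Z_\ell\ge\kappa a_\ell\langle\tilde\nu_{\ell-1},Ge_\ell\rangle\ge-\tfrac12\Phi_{\ell-1}-\kappa^2\|G\|^2a_\ell^2\|e_\ell\|^2 .$$
The step size condition implies $\kappa\|G\|\le\frac34(1-\tau)$ and
$$\kappa^2\|G\|^2\le\tfrac14(1+\alpha)^2(1-2\alpha)^2\le\tfrac14(1-\alpha)^2\le\frac{1-\alpha}{4\kappa}.$$

Add Lemma 3 and (14)–(16). By (12), the left sides sum to zero. Using $d_k\ge\|\delta_k\|^2$, $(1-\alpha)/\kappa\ge\frac13$, and $\|p_0\|\le\frac12\|\mu^*\|$, we obtain
$$\frac{\Phi_{\ell-1}}2+\frac{a_\ell^2\|e_\ell\|^2}{12}+\frac14\sum_{k=0}^\ell a_k\|e_k\|^2+\frac{1-\tau}8\sum_{k=0}^{\ell-1}b_k\big(\|\delta_k\|^2+\|\Delta_{k+1}\|^2\big)\le\frac9{16}\mathcal R^2 .\tag{17}$$

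The bound $\|e_k\|\le6\mathcal R/(k+1)$ follows at once. Inequality (17) also gives $\|\tilde\nu_k\|\le\frac32\mathcal R$, and hence $\|\nu_k\|\le\frac52\mathcal R$. Since $\nu_k=b_k[g(\bar y^k)]_+$, this is the first bound in (7).

For the second bound, use
$$V(y)-V^*=\tfrac12\|y-y^*\|^2-\langle\mu^*,g(y)\rangle .$$
On one side, $V(\bar y^k)-V^*\ge-\|\mu^*\|\,\|[g(\bar y^k)]_+\|$. On the other, convexity and (17) give
$$b_k\big(V(\bar y^k)-V^*\big)\le\tfrac12\sum_{i=0}^ka_i\|e_i\|^2+\Phi_k\le\tfrac98\mathcal R^2 .$$

It remains to prove (8). We use Robinson's theorem [17]: if $F$ is piecewise affine and has a zero, there are $C,\eta>0$ such that $\operatorname{dist}(\mu,F^{-1}(0))\le C\|F(\mu)\|$ whenever $\|F(\mu)\|\le\eta$. Take $F(\mu)=[\mu+g(y(\mu))]_+-\mu$. Its zeros are the optimal multipliers, and $y(\mu)=y^*$ at each of them. We have $\|F(\mu_k)\|\le\|\delta_k\|+\|\Delta_k\|$, which is $o(1/k)$ by (17). Hence $p_k=o(1/k)$, and so $e_k=p_k-T\Delta_k=o(1/k)$. ∎

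## Appendix III. Proof of Theorem 2

Only linear parts matter here, so we set $x_0=0$. By the definitions of $M$ and $K$,
$$y^T(M-K)y=y^THy-2\rho\sum_{t=0}^{N-1}x_{t+1}^T(Ax_t+Bu_t).$$
If $Q\succ0$, put $\eta_t=(Q^{1/2}x_t,R^{1/2}u_t)$ with $u_N=0$. The sum above then equals $\sum_t\eta_{t+1}^T\mathcal A\eta_t$.

(i) Extend $\eta$ by zero to all integers. Parseval's identity and $P_N\succeq Q$ give
$$\Big|\sum_t\eta_{t+1}^T\mathcal A\eta_t\Big|\le w(\mathcal A)\sum_t\|\eta_t\|^2\le w(\mathcal A)\,y^THy .$$
Thus $M-K\succeq(1-\rho/\rho^*)H$. In addition,
$$y^TKy\le\rho\sum_t\big(\|x_{t+1}\|^2+\|Ax_t+Bu_t\|^2\big)\le c\,y^THy .$$
Together these give $K\preceq\bar\theta M$.

(ii) Choose a complex unit vector $\xi$ with $\xi^*\mathcal A\xi=w(\mathcal A)e^{\mathrm i\varphi}$. Set $\eta_t=e^{\mathrm i\varphi t}\xi$ for $1\le t\le N-1$, and $\eta_0=\eta_N=0$. The Hermitian form of $M-K$ takes the value $N-1-(N-2)\rho/\rho^*<0$. So $M-K$ has a negative eigenvalue, and $\theta>1$.

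(iii) Take $x_1=x$ and $x_2=\varepsilon Ax$, with all other entries zero. The form equals $O(\varepsilon^2)-2\rho\varepsilon\|Ax\|^2$, which is negative for small $\varepsilon>0$.

(iv) Choose $F$ so that $A-FQ^{1/2}$ is Schur stable. Then
$$x_{t+1}=(A-FQ^{1/2})x_t+FQ^{1/2}x_t+Bu_t+[E_-y]_{t+1}.$$
Young's convolution inequality gives $\|y\|^2\le C\,y^TMy$, with $C$ independent of $N$. Finally, $\|K\|\le\frac\rho2(1+\|[A\ B]\|)^2$. ∎

## Appendix IV. Proof of Theorem 3

We first study a scalar recursion and then embed it in Algorithm 1. Let $q=\tau/(1+\tau)$, $h>0$, $p_0=1$, and $\nu_{-1}=0$. Consider
$$\begin{aligned}e_k&=qe_{k-1}+(1-q)p_k,\\\nu_k&=\nu_{k-1}+\iota_kha_ke_k,\\a_{k+2}p_{k+1}&=a_kp_k+1-\nu_k-\beta_kha_ke_k .\end{aligned}\tag{18}$$
The coefficients $\iota_k$ and $\beta_k$ will account for the projections.

**Lemma 4.** *Fix $e_{-1}$, $\bar\beta\in\{1,2\}$, and $\tau>\bar\beta$. There is $h_0>0$ with the following property. If $h<h_0$, $\iota_k\in[0,1]$, $\beta_k\in[0,\bar\beta]$, and $\iota_k=1$ for all large $k$, then $\limsup_k|\nu_k|^{1/k}>1$.*

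*Proof.* Let $\gamma=\sqrt h\le1$, and put
$$\xi_k=\frac{\nu_{k-1}-1}\gamma,\quad\pi_k=a_kp_k,\quad\chi_k=a_ke_k,\quad\phi_k=\chi_k-\pi_k-\tau\gamma\xi_k,\quad J_k=\sqrt{\xi_k^2+\pi_k^2}.$$
Then (18) becomes
$$\begin{aligned}\xi_{k+1}&=\xi_k+\iota_k\gamma\chi_k,\\\tfrac{k+3}{k+2}\,\pi_{k+1}&=\pi_k-\gamma\xi_{k+1}-\beta_k\gamma^2\chi_k,\\\chi_{k+1}&=q\tfrac{k+2}{k+1}\chi_k+(1-q)\pi_{k+1}.\end{aligned}$$
Below, $C$ and the implied constants depend only on $\tau$.

*An invariant cone.* Suppose that $k\ge1$, $J_k>0$, and $|\phi_k|\le J_k$. Then $\chi_k=O(J_k)$. In the expression for $\phi_{k+1}$, the terms in $\gamma\xi_k$ cancel, because $q(1+\tau)=\tau$. We obtain
$$J_{k+1}\ge\big(1-C(\gamma+1/k)\big)J_k,\qquad|\phi_{k+1}|\le q|\phi_k|+C(\gamma^2+1/k)J_k .$$
Hence there is $k_1$, depending only on $\tau$, such that for $k\ge k_1$ and small $\gamma$ we have $J_{k+1}>0$ and
$$\frac{|\phi_{k+1}|}{J_{k+1}}\le\frac{1+q}2\,\frac{|\phi_k|}{J_k}+2C\Big(\gamma^2+\frac1k\Big)\le1 .\tag{19}$$

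As $\gamma\to0$, the values $p_k$ and $e_k$ for $k\le k_1$ stay bounded and $\nu_{k_1-1}\to0$, uniformly in the coefficients. So $\phi_{k_1}$ stays bounded while $J_{k_1}\to\infty$. For small $\gamma$, (19) therefore holds for all $k\ge k_1$. It follows that $|\phi_k|=O(\gamma^2)J_k$ for all large $k$.

*Growth.* Take $k$ so large that, in addition, $\iota_k=1$ and $1/k\le\gamma^3$. Then
$$\begin{aligned}\xi_{k+1}&=\xi_k+\gamma\pi_k+\tau\gamma^2\xi_k+O(\gamma^3J_k),\\\pi_{k+1}&=\pi_k-\gamma\xi_k-(1+\beta_k)\gamma^2\pi_k+O(\gamma^3J_k).\end{aligned}$$
The quantity $\mathcal E_k:=J_k^2+(1+\tau+\bar\beta)\gamma\xi_k\pi_k=(1+O(\gamma))J_k^2$ satisfies
$$\begin{aligned}\mathcal E_{k+1}-\mathcal E_k&=\gamma^2\big[(\tau-\bar\beta)\xi_k^2+(\tau+\bar\beta-2\beta_k)\pi_k^2\big]+O(\gamma^3J_k^2)\\&\ge\tfrac12(\tau-\bar\beta)\gamma^2\mathcal E_k\end{aligned}$$
for small $\gamma$. Thus $J_k$ grows geometrically. The expansion of $\xi_{k+1}$ gives $\max(|\xi_k|,|\xi_{k+1}|)\ge\gamma J_k/4$, which proves the lemma. ∎

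**The instances.** Let $Tv=\tau v$ with $v\ne0$. For each stage with $H_tv_t\ne0$, introduce one row acting on $y_t$, with coefficient vector
$$c_t=\sqrt{2/\rho}\;\frac{H_tv_t}{(v_t^TH_tv_t)^{1/2}} .$$
Let $\hat G$ consist of these rows and the rows of $E_-$. Choose the signs of the latter so that $\hat Gv\ge0$. Then
$$\tfrac\rho2\hat G^T\hat Gv=Hv+\tfrac\rho2E_-^TE_-v=Mv .\tag{20}$$

In each case below we choose a point $y^*$, use the residuals $\hat G(y-y^*)$, and choose $f$ so that $y(0)=y^*+v$. By (20), the multiplier $\mu=\frac\rho2\lambda\hat Gv$ gives $y(\mu)=y^*+(1-\lambda)v$. In particular, $y^*$ satisfies the optimality conditions with $\lambda=1$.

The projections are positively homogeneous. By induction, using (4), the iterates have the form
$$y^k=y^*+e_kv,\qquad\mu_k=\tfrac\rho2\lambda_k\hat Gv,$$
with scalars $e_k$ and $\lambda_k$, and $e_{-1}=1$. Here $\lambda_k$ follows steps 2–4 for the single residual $e_k$, with step size $h=2s/\rho$. With $p_k=1-\lambda_k$, this is recursion (18).

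**(a)** Take $y^*=0$ and impose $\hat Gy=0$. Then $\iota_k=\beta_k=1$ and $g(\bar y^k)=\nu_k\hat Gv/(hb_k)$. By (20), $\hat Gv\neq0$. Lemma 4 with $\bar\beta=1$ gives the claim.

**(b)** The matrix $E_-$ is surjective, so we can choose $y^*$ with $r(y^*)=\epsilon\operatorname{sign}(E_-v)$. Impose relaxed consensus and the rows $c_t^T(y_t-y_t^*)\le0$. The rows active at $y^*$ are those of $\hat G$ on which $\hat Gv>0$. All other rows have slack at least $\epsilon$ at $y^*$; we ignore them for the moment. Then (18) holds with $\iota_k,\beta_k\in[0,1]$.

We first show that $e_k$ is bounded when $h\le1$. Since $\lambda_k\ge0$, induction gives
$$e_k\le1-(1-q)\lambda_k\le1 .$$
Put $\zeta_k=\nu_k/a_{k+2}$, so that $\lambda_k\ge\zeta_{k-1}$. If $\zeta_{k-1}\ge1/(1-q)$, then $e_k\le0$ and $\zeta_k\le\zeta_{k-1}$. Otherwise, $\zeta_k\le\zeta_{k-1}+h$. So $\zeta_k$ is bounded. The inequality
$$\lambda_{k+1}\le\big(1-h(1-q)\big)\lambda_k+h+\zeta_k$$
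then bounds $\lambda_k$, and with it $e_k$.

The scalar sequence does not depend on the length of $v$. We take $v$ so short that the ignored rows are strictly satisfied at every $y^k$ and at $y^*-v$. Their multipliers then remain zero, which justifies ignoring them. The point $y^*-v$ is strictly feasible.

Now suppose that $ke_k\to0$. By (18), $kp_k\to0$ and $\nu_k\to1$. Also $\lambda_k\to1$. Both projections are therefore eventually inactive, so $\iota_k=1$ for large $k$. Lemma 4 with $\bar\beta=1$ contradicts $\nu_k\to1$.

**(c)** Choose $f$ as in (a), and impose the two-sided rows $\pm\hat Gy\le\epsilon\mathbf 1$.

Consider first $\epsilon=0$. The reduction above applies to the two signs separately, with scalar residuals $\pm e_k$. Let $\lambda_k$ and $\nu_k$ be the differences of the corresponding scalar variables. Since $[S]_+-[-S]_+=S$, we have $\iota_k=1$. In step 2, each sign contributes a coefficient in $[0,1]$, so $\beta_k\in[0,2]$. By Lemma 4 with $\bar\beta=2$, the violation $\|[g(\bar y^k)]_+\|=|\nu_k|\,\|\hat Gv\|/(hb_k)$ is unbounded.

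For $\epsilon>0$, the origin is strictly feasible. The quantity $\mathcal R$ is bounded uniformly in $\epsilon$. Indeed, the solution lies in the bounded set $\{V\le V(0)\}$, and some optimal multiplier is supported on one of finitely many linearly independent sets of rows. Choose $k$ at which the violation for $\epsilon=0$, in the $L^{-1}$-norm, exceeds $\Gamma$ times this bound. The iterate $\bar y^k$ depends continuously on $\epsilon$, so the same inequality holds for small $\epsilon>0$. ∎
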